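# A logarithmic memory, near-linear time algorithm for Baum-Welch training of pair- and n-HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The algorithm of Miklós and Meyer trains an ordinary hidden Markov model (HMM) in memory that does not depend on the sequence length $L$. For an n-HMM, which reads $n$ unaligned sequences, it needs memory of order $L^{n-1}$ and time of order $L^n$. Long sequences are therefore handled by restricting the calculation to a heuristically chosen band.

**Methods and results:** We prove that, on related sequences, one Baum-Welch iteration of a fixed n-HMM takes $O(\log^{n-1}L)$ memory, $O(L\log^{n-1}L)$ time and a single uni-directional scan. The error and the failure probability are below any prescribed inverse power of $L$. The sequences may come from any stationary source with a standard concentration property, and the source need not belong to the model. The model must have positive emission probabilities and must allow gaps.

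For pair-HMMs, the algorithm works at every parameter value except those that give related and unrelated sequences the same log-likelihood per letter. For any $n$, it works whenever the model explains the data better than every description that treats two groups of the sequences as independent. Training preserves this second condition. Standard evolutionary models satisfy it on their own data at every evolutionary distance. A variant needs a constant number of machine words and $L^{1+o(1)}$ time, for every $n$.

**Conclusions:** Up to logarithmic factors, training an n-HMM on homologous sequences scales with their length in the same way as training an ordinary HMM.

## Background

Pair-HMMs and n-HMMs are used for statistical alignment and comparative gene prediction [1,2]. Baum-Welch training requires a sum over all alignments of the training sequences. With checkpointing [3], this takes $O(L^{n-1}\log L)$ memory for a fixed model. Miklós and Meyer [4] removed the logarithm, with the aim of making such models trainable on long sequences. The factors $L^{n-1}$ in memory and $L^n$ in time remain.

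A near-linear algorithm for all inputs is not to be expected. Even edit distance needs essentially quadratic time under the strong exponential time hypothesis [5]. Training sequences, however, are chosen because they are related, and implementations exploit this by computing only part of the table [2,6].

The closest guarantee for this practice that we know is due to Ganesh and Sy [7]. They compute in $O(L\log L)$ time the edit distance between a uniformly random string and a mutated copy, provided that the mutation rates are below small constants. Shaw and Yu [8] analyse seed-chain-extend alignment under substitutions. Both results concern one good alignment of two sequences under fixed scores. Training needs the total weight of all state paths. It needs this weight at parameters which are wrong and which depend on the data.

We give such a guarantee, with no bound on the mutation rates. The argument builds on several earlier ideas:

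- Finding anchors, filling a band around them and analysing departures from the true alignment is the plan of [7].
- Hwa and Lässig [9] described similarity detection as the localisation of a directed polymer. Deducing short excursions from a gap in free energy, and coupling two independent paths, are standard in polymer models [10].
- Arribas-Gil, Gassiat and Matias [11] proved that the log-likelihood per letter converges for the three-state pair-HMM.
- Jeong and Pernice [12] proved that uniform inputs to the deletion channel have a positive information rate at every deletion probability below one. Theorem 5 is an analogue of their result.

## Methods and results

### Baum-Welch training of n-HMMs

Fix $n\ge2$ and a finite alphabet $\mathcal A$. For an $n$-tuple $u$ of strings, $|u|$ is its total number of letters. For a point $p\in\mathbb Z^n$, $|p|$ is its $\ell_1$ norm and $\sum_i p_i$ is its *level*. Inequalities between points hold coordinate by coordinate.

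The model has states $1,\dots,M$. State $s$ reads $d_i(s)$ letters from sequence $i$, where $1\le|d(s)|\le D$. The parameter $\theta$ consists of the transition probabilities $T_{s,s'}$, on a fixed set of allowed transitions, and the emission probabilities $E_s(\cdot)$. There are $T$ and $E$ of these, and each state is connected to at most $T_{\max}$ others. The parameter ranges over a compact set $\Theta$.

**Assumption A.** There are $0<\kappa<1$ and $r\ge1$ with two properties.

1. Throughout $\Theta$, $T_{s,s'}E_{s'}(y)\ge\kappa$ for every allowed transition and every $y$ with lengths $d(s')$.
2. For all states $s,s'$ and all $m_1,\dots,m_n\ge r$, some allowed path leads from $s$ to $s'$ and reads exactly $m_i$ letters from each sequence $i$.

We call such a path a *bridge*. A bridge that reads $k$ letters has weight at least $\kappa^k$. The usual affine-gap pair-HMM has bridges with $r=4$.

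Let $Z(u;s,s')$ be the total weight of the paths that leave $s$, read $u$ and finish in $s'$. For each $s$ and $k$,
$$\sum_{s'}\sum_{|u|=k}Z(u;s,s')\le1, \tag{1}$$
since this is the probability of reaching level $k$ exactly. We omit silent Start and End states and take the likelihood to be $P_\theta(u)=\sum_{s'}Z(u;1,s')$.

For given sequences, $Z(p,s;p',s')$ is the weight $Z$ of the letters between the points $p$ and $p'$. A *pinned path* is a path between these ends, drawn with probability proportional to its weight. If we condition on two points that it visits, and on its states there, the part between them is again a pinned path.

An iteration of Baum-Welch training first calculates the posterior expected number of uses of each transition and emission. It then maximises the expected log-weight of the path over $\Theta$.

### Baum-Welch training using the linear memory algorithm

Suppose that a step from state $s'$ to state $s$ ending at $p$ contributes $\chi(s',s,p)$ to a count. Let $y$ be the letters it reads. The algorithm of [4] starts from $f(0,1)=1$, with all other values at the origin zero, and uses
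$$
\begin{aligned}
f(p,s)&=\sum_{s'}f(p-d(s),s')\,T_{s',s}E_s(y),\\
g(p,s)&=\sum_{s'}\big[g(p-d(s),s')+\chi(s',s,p)f(p-d(s),s')\big]\,T_{s',s}E_s(y).
\end{aligned} \tag{2}
$$
At the final point, $\sum_s f$ is the likelihood and $\sum_s g/\sum_s f$ is the expected count. Only $D+1$ consecutive levels have to be memorised. If $f$ and $g$ are set to zero outside a band, the same recursion sums over the paths inside the band.

### The training sequences

A *source* is a stationary process $(\xi_t)_{t\in\mathbb Z}$ with values in $\{1,\dots,n\}\times\mathcal A$. If $\xi_t=(i,x)$, the letter $x$ is appended to sequence $i$ at time $t$. Sequence $i$ receives the letter with probability $v_i>0$, and we put $\nu=\min_i v_i$.

Let $z_0=0$, and let $z_t-z_{t-1}$ be the unit vector of the sequence written at time $t$. The path $(z_t)$ is the *true alignment*. We write $X_{a,b}$ for the tuple of strings written at times $a<t\le b$. The training data are $X=X_{0,L}$. Their lengths $z_L$ are known, but the rest of the true alignment is not.

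**Assumption B.** There is a constant $\sigma$ such that
$$\mathbb E\,e^{\psi-\mathbb E\psi}\le e^{\sigma k\lambda^2}$$
for every function $\psi(\xi_1,\dots,\xi_k)$ that changes by at most $\lambda$ when one argument is changed.

A deviation of $\varepsilon k$ in either given direction therefore has probability at most $\exp(-\varepsilon^2k/(4\sigma\lambda^2))$. Assumption B holds for every function of an irreducible aperiodic finite Markov chain [13]. More generally, it holds for uniformly mixing processes with summable coefficients [14].

Put $\ell_\theta(u)=\log\max\{P_\theta(u),\kappa^{|u|}\}$. This is the log-likelihood whenever every string has at least $r$ letters. The *score* of $\theta$ is
$$F(\theta)=\limsup_{k\to\infty}\frac1k\,\mathbb E\,\ell_\theta(X_{0,k}).$$

Write $\mathrm{Ent}$ for Shannon entropy. For a set $S$ of sequences, let $h_S=\lim_k\mathrm{Ent}(X^S_{0,k})/k$, where $X^S$ retains only the sequences in $S$. By subadditivity the limit exists and is an infimum. Let $h$ be its value for all $n$ sequences, and put
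$$h_0=\min_{\emptyset\ne S\ne\{1,\dots,n\}}(h_S+h_{S^c})\ \ge\ h .$$

The *null score* $F_0(\theta)$ is defined as follows.

- For $n\ge3$, $F_0(\theta)=-h_0$. This is the best score available when two groups of sequences are treated as independent.
- For $n=2$, $F_0(\theta)=\limsup_k\mathbb E\,\ell_\theta(\tilde X_{0,k})/k$. Here the *unrelated pair* $\tilde X$ takes its two sequences from two independent copies of the source. Equation (1) and Gibbs' inequality give $F_0(\theta)\le-h_0$.

For $\eta>0$, let
$$\Theta_\eta=\{\theta\in\Theta:F(\theta)\ge F_0(\theta)+\eta\}.$$

Below, $C$ and $c$ are positive constants. They may depend on the model, the source and the constants already chosen, but not on any length. Constants hidden in $O(\varepsilon)$ depend only on the model, $\Theta$ and the source. We ignore the rounding of quantities such as $\varepsilon k$.

Changing every log-probability by at most $\varepsilon$ changes the log-weight of a path of $k$ letters by at most $2\varepsilon k$. Hence $F$ and $F_0$ are Lipschitz, and an estimate with error $O(\varepsilon k)$ holds on all of $\Theta$ once it holds on a finite net. We therefore prove such estimates for a fixed $\theta$.

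### Localisation of the state paths

We want to show that paths which avoid the true alignment have little weight. Two observations lead to the proof:

- If such a path is cut into short blocks, no block sees all $n$ sequences at the same true time. On average, the blocks earn at most the null score.
- The log-weight of a block can be replaced by an upper bound that is Lipschitz in edit distance. Its deviations are then rare enough for a union bound over all ways of cutting.

We begin with a lower bound on the total weight.

**Lemma 1:** Let $\varepsilon>0$. Outside an event of probability $Ce^{-ck}$ determined by $\xi_{a+1},\dots,\xi_{a+k}$,
$$\log Z(p,s;p',s')\ge(F(\theta)-\varepsilon)k-(|p'-p|-k)\log(1/\kappa)$$
for all $\theta,s,s'$ and all $p\le z_a$, $p'\ge z_{a+k}$ with $|p'-p|\le2k$. Moreover, $\ell_\theta(X)/L\to F(\theta)$ in probability, uniformly on $\Theta$.

**Proof:** Choose a large $K$ with $\mathbb E\ell_\theta(X_{0,K})\ge(F-\varepsilon/4)K$. Divide the time interval into *cores* of length $K$, separated and flanked by spacers of length $\lceil\sqrt K\rceil$. The last spacer absorbs the remainder.

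A core is *usable* if it and both adjacent spacers contain at least $r$ letters of every sequence. Except with exponentially small probability, some core is usable. Read each usable core starting from state 1, and bridge everything else. As $\ell_\theta\le0$,
$$\log Z\ge\sum_{\text{cores}}\ell_\theta(\text{core})-\log(1/\kappa)\big(K\cdot\#\text{unusable cores}+\#\text{spacer letters}+|p'-p|-k\big).$$
Without the term $|p'-p|-k$, the right-hand side has mean at least $(F-\varepsilon/2)k$ for large $K$ and $k$. It changes by $O(K)$ when one $\xi_t$ changes, so Assumption B gives the inequality.

In particular, the bounded variable $\ell_\theta(X)/L$ falls below $F-\varepsilon$ with vanishing probability, for every $\varepsilon$. Its mean is at most $F+o(1)$, so it converges to $F$ in probability. $\Box$

Let $\mathrm{ed}(u,u')$ be the sum of the edit distances between corresponding strings. Put $Z^*(u)=\max_{s,s'}Z(u;s,s')$, and for $\lambda\ge1$ define
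$$\varphi(u)=\max_{u'}\big[\log Z^*(u')-\lambda\,\mathrm{ed}(u,u')\big].$$
Then $\log Z^*(u)\le\varphi(u)\le0$, and one edit changes $\varphi$ by at most $\lambda$. The empty tuple gives $\varphi(u)\ge-\lambda|u|$, so a maximiser has $|u'|\le2|u|$. Joining two maximisers by a bridge gives
$$\varphi(u_1u_2)\ge\varphi(u_1)+\varphi(u_2)-C. \tag{3}$$

**Lemma 2:** Let $\varepsilon>0$ and let $\lambda$ be sufficiently large. Let $W_1,\dots,W_n$ be fixed time intervals whose lengths sum to $m$. Let $B$ be the tuple whose $i$th string is the part of sequence $i$ written during $W_i$.

(i) With $S_t=\{i:t\in W_i\}$, we have $\mathbb E\varphi(B)\le-\sum_t h_{S_t}+\varepsilon m+C$.

(ii) If $n=2$ and $W_1\cap W_2=\emptyset$, then $|\mathbb E\varphi(B)-\mathbb E\varphi(\tilde B)|\le\varepsilon m+C$, where $\tilde B$ is the corresponding part of $\tilde X$.

**Proof:** Let $\Delta(m)$ be the mutual information between $(\xi_1,\dots,\xi_m)$ and $(\xi_t)_{t\le0}$. It equals $\mathrm{Ent}(\xi_1,\dots,\xi_m)$ minus $m$ times the entropy rate of $\xi$. It is non-decreasing, and $\Delta(m)=o(m)$.

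(i) Summing over edit scripts gives
$$\sum_u e^{-\lambda\,\mathrm{ed}(u,u')}\le(1-|\mathcal A|e^{-\lambda})^{-(2|u'|+n)}.$$
Together with (1), this shows that $\sum_{|u|\le m}e^{\varphi(u)}\le Ce^{\varepsilon m/2}$ for large $\lambda$. By Gibbs' inequality,
$$\mathbb E\varphi(B)\le-\mathrm{Ent}(B)+\varepsilon m/2+C.$$

The endpoints of the $W_i$ cut their union into fewer than $2n$ intervals, on each of which $S_t$ is constant. This cuts $B$ into pieces. The pieces are determined by $B$ and at most $2n^2$ string lengths. A piece belonging to an interval of length $l$ and a set $S$ has entropy at least $l\,h_S$. Conditioning on the earlier pieces lowers this by at most $\Delta(m)$. Hence
$$\mathrm{Ent}(B)\ge\sum_t h_{S_t}-2n\Delta(m)-2n^2\log(m+1),$$
which proves (i).

(ii) The joint law of $\xi$ on $W_1$ and $W_2$ has relative entropy at most $\Delta(m)$ with respect to the product of its two marginals. Apply Assumption B to each factor of this product in turn. The variational formula for relative entropy then gives, for every $x>0$,
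$$x\,|\mathbb E\varphi(B)-\mathbb E\varphi(\tilde B)|\le\Delta(m)+\sigma m\lambda^2x^2.$$
Take $x=\varepsilon/(2\sigma\lambda^2)$. $\Box$

For pair-HMMs, we also need to know that passing to $\varphi$ barely raises the score. The difficulty is that a bridge uses letters from both sequences, while a path may read only one sequence for a long time.

**Lemma 3:** Let $n=2$ and $\varepsilon>0$. For all sufficiently large $\lambda$, and then all sufficiently large $k$,
$$\mathbb E\varphi(\tilde X_{0,k})\le(F_0+O(\varepsilon))k,\qquad \mathbb E\varphi(X_{0,k})\le(F+O(\varepsilon))k.$$

**Proof:** Let $u$ be either pair, and let $\bar u$ be its continuation to time $(1+\varepsilon)k$. With probability tending to one, both strings of $u$ have at least $r$ letters, and both are extended by at least $\nu\varepsilon k/2$ letters. It suffices to show that on this event $\log P_\theta(\bar u)\ge\varphi(u)-O(\varepsilon k)$.

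(1) *Blocks.* Let $u'$ attain $\varphi(u)$. Since $\varphi(u)\ge|u|\log\kappa$, the distance $e=\mathrm{ed}(u,u')$ is at most $2k\log(1/\kappa)/\lambda$.

Cut the paths reading $u'$ after every $N$ steps, where $N\ge4r$ is a large constant independent of $\lambda$. There are at most $\exp(\varepsilon k)$ choices of cut points and of states at the cuts. For one choice, the blocks $u'_j$ satisfy
$$\prod_j Z(u'_j;s_{j-1},s_j)\ge\exp(-\varepsilon k)\,Z^*(u').$$
An optimal edit script cuts $u$ into corresponding blocks $u_j$. Call a block *damaged* if $u_j\ne u'_j$, or if it is the first or the last. At most $e+2$ blocks are damaged.

(2) *Construction.* We build paths for $\bar u$ by keeping or dropping each block in turn. A kept block applies its state paths to the next letters of $\bar u$. A run of dropped blocks is replaced by one bridge. In each sequence, this bridge advances to the end of the run, or by $r$ letters if that is further.

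The *lead* in a sequence is the number of letters by which we are beyond the end of the last processed $u_j$, if any current bridge were ended there.

We keep a block if it is undamaged and has fewer than $2r$ letters in every sequence with a positive lead. This leaves the leads unchanged and multiplies the weight of the block by at least $\kappa^{4r}$. Otherwise we drop the block. If its predecessor was kept, we drop the predecessor too and start a new run there.

(3) *Few blocks are dropped.* A damaged block raises the sum of the two leads by at most $2r$.

Now consider an undamaged block that fails the test. It has at least $2r$ letters in a sequence with a positive lead, so this lead strictly decreases. If the block extends a run, the other lead cannot increase. If it starts a run, its predecessor had fewer than $2r$ letters in the first sequence, and hence at least $2r$ in the other. Again the other lead cannot increase.

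So at most $2r(e+2)$ undamaged blocks fail the test, and neither lead ever exceeds $2r(e+2)$.

(4) *The loss.* For large $\lambda$, the leads stay below $\nu\varepsilon k/2$. The construction therefore stays within $\bar u$, and the last bridge can be prolonged to its end. The bridges read at most $|\bar u|-|u|+O(N(e+1))=O(\varepsilon k)$ letters. The kept blocks lose $O(k/N)=O(\varepsilon k)$ in log-weight. $\Box$

**Corollary:** For a pair-HMM, $F(\theta)\ge F_0(\theta)$ for every $\theta$.

**Proof:** Fix $\varepsilon$ and a large $\lambda$. Choose a large $K$ with $\mathbb E\varphi(\tilde X_{0,K})\ge(F_0-\varepsilon)K$, which is possible because $\varphi\ge\log Z^*$. Divide time into intervals of length $K$, and pair sequence 1 in each interval with sequence 2 in the next. The concatenation of these blocks is within $O(K)$ edits of $X_{0,k}$. Lemma 2(ii) and (3) give $\mathbb E\varphi(X_{0,k})\ge(F_0-O(\varepsilon))k$ for large $k$. Now apply Lemma 3. $\Box$

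Thus a parameter of a pair-HMM lies in some $\Theta_\eta$ unless it gives related and unrelated sequences exactly the same score.

**Lemma 4:** Let $\eta>0$. There are $R$, $0<\delta\le\nu/2$ and events $G(a,b)$ with the following properties, where $k=b-a$.

- $G(a,b)$ is determined by $\xi_{a-k},\dots,\xi_{b+k}$ and has probability at least $1-Ce^{-ck}$.
- On $G(a,b)$, take any $\theta\in\Theta_\eta$ and any pinned path whose ends satisfy $|p-z_a|\le\delta k$ and $|p'-z_b|\le\delta k$. The probability that it stays further than $R$ from all $z_t$ with $a<t<b$ is at most $e^{-\eta k/2}$.

**Proof:** Choose a small $\varepsilon$, then $\lambda$ as in Lemmas 2 and 3, and finally a large $K$. Put $\zeta=\varepsilon/\lambda$, $\delta=\nu\zeta/2$ and $R=DK$. The event $G(a,b)$ is the intersection of the events used below.

(1) *The ends.* By Assumption B, we may assume that each of the four time intervals of length $\zeta k$ adjacent to $a$ or $b$ contains more than $\delta k$ letters of every sequence. Then
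$$z_{a-\zeta k}<p<z_{a+\zeta k},\qquad z_{b-\zeta k}<p'<z_{b+\zeta k}.$$
The path reads all letters written during $W=(a+\zeta k,b-\zeta k]$, and at most $4\zeta k$ others. By Lemma 1, applied to $W$, we may assume that
$$\log Z(p,s;p',s')\ge(F-O(\varepsilon))k. \tag{4}$$

(2) *Skeletons.* Cut a path after every $K$ steps, at points $p=q_0\le\dots\le q_J=p'$, where $J\le2k/K+1$. Put
$$W_{j,i}=\{t\in W:(q_{j-1})_i<(z_t)_i\le(q_j)_i\}.$$
For each $i$, these intervals partition $W$ in order. Let $B_j$ be the tuple defined by $W_{j,1},\dots,W_{j,n}$ as in Lemma 2. It is the $j$th block of the path, without the letters written outside $W$.

If $t\in\bigcap_iW_{j,i}$, then $q_{j-1}\le z_t\le q_j$, and so $|q_j-z_t|\le R$. For the paths in question, all these intersections are therefore empty. Call any family of $n$ ordered interval partitions of $W$, each with $J\le 2k/K+1$ possibly empty parts, a *skeleton* if it has this property. The set of skeletons is not random, and it has $\exp(O(k\log K/K))$ elements.

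(3) *The mean for one skeleton.* Let $n\ge3$. For each $t\in W$, the non-empty sets $\{i:t\in W_{j,i}\}$ partition the sequences into at least two groups. The entropy rates of these groups sum to at least $h_0$, by subadditivity. Lemma 2(i) gives
$$\sum_j\mathbb E\varphi(B_j)\le F_0k+O(\varepsilon k)+CJ. \tag{5}$$
For $n=2$, Lemma 2(ii) and (3) bound the left-hand side by $\mathbb E\varphi(\tilde X_{0,|W|})+O(\varepsilon k)+CJ$. Lemma 3 then gives (5) again. The constant $C$ does not depend on $K$, so $CJ\le\varepsilon k$ for large $K$ and $k$.

(4) *All skeletons.* Changing one $\xi_t$ deletes one letter and inserts one letter, so it changes $\sum_j\varphi(B_j)$ by at most $2\lambda$. The sum exceeds its mean by $\varepsilon k$ with probability at most $\exp(-\varepsilon^2k/(16\sigma\lambda^2))$. This rate does not depend on $K$. For large $K$, a union bound therefore gives
$$\sum_j\varphi(B_j)\le(F_0+O(\varepsilon))k$$
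for all skeletons, except with probability $Ce^{-ck}$.

(5) *Total weight.* Restoring the letters outside $W$ adds at most $4\lambda\zeta k=4\varepsilon k$ to this sum. There are at most $e^{\varepsilon k}$ choices of cut points and of states at the cuts. Since $\log Z^*\le\varphi$, the paths in question have total weight at most $\exp((F_0+O(\varepsilon))k)$. Compare this with (4), and take $\varepsilon$ small relative to $\eta$. $\Box$

Let $\rho_t$ be the least integer $m\ge R/\delta$ such that $G(a,b)$ holds whenever $a<t<b$ and $b-a>m$. A union bound gives
$$\Pr(\rho_t>m)\le Ce^{-cm}. \tag{6}$$

**Theorem 1:** Let $\theta\in\Theta_\eta$ and $a\le t\le b$. Consider a pinned path whose ends satisfy $|p-z_a|\le\delta(t-a)$ and $|p'-z_b|\le\delta(b-t)$. For every $m\ge\rho_t$, it comes within $2m$ of $z_t$ with probability at least $1-Ce^{-cm}$.

**Proof:** Suppose that the path stays further than $2m$ from $z_t$. Let $a'$ be the last time in $[a,t]$ such that some point $q$ of the path is within $R$ of $z_{a'}$. If there is none, take $a'=a$ and $q=p$. Define $b'$ and $q'$ symmetrically. We have
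$$2m<|q-z_t|\le\max\{R,\delta(t-a')\}+(t-a'),$$
which forces $t-a'>m$. Hence $|q-z_{a'}|\le\delta(t-a')$, and $q$ has level below $t$. The corresponding statements hold for $q'$, so $q$ precedes $q'$.

The part of the path from $q$ to $q'$ is now of the kind treated in Lemma 4, with $k=b'-a'>2m$, and $G(a',b')$ holds. For each $k$, there are $O(k^{2n+1})$ choices of $a',q,q'$ and the two states. Conditioning on each choice in turn bounds the probability by
$$\sum_{k>2m}Ck^{2n+1}e^{-\eta k/2}\le Ce^{-cm}.\qquad\Box$$

Paths are monotone. So if a path comes within $2m$ of $z_t$, its first point of level at least $t$ is within $4m+D$ of $z_t$.

### Baum-Welch training using the new algorithm

Theorem 1 places the posterior in a narrow band, which we still have to find. The theorem allows the ends of a path to be wrong by a fixed fraction of its length. We can therefore pin a short path at a rough guess ahead of us and trust its midpoint.

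The algorithm has a width $w$ and uses a parameter $\theta_0$ to find the band. One may take $\theta_0=\theta$. Put $J=\lfloor L/w\rfloor-2$.

*Initialisation.* Set the first anchor to $p_0=0$.

*Recursion.* For $j=0,\dots,J-1$:

1. Advance (2), with parameter $\theta$, through the levels $jw,\dots,(j+1)w-1$. Use only the points of the table within $2w$ of $p_j$.
2. Set the target $p'=p_j+\lfloor2w\,z_L/L\rfloor$.
3. Consider the paths from $(p_j,1)$ to $p'$, weighted by $\theta_0$. Use (2) to calculate the mean of their first point of level at least $(j+1)w$. Round this mean to obtain $p_{j+1}$.

*Termination.* Advance (2) through all points $p\le z_L$ of the remaining levels, and return the likelihood and the expected counts.

In step 3, the displacement from $p_j$ is the sum of $d(s)$ over the steps that begin below level $(j+1)w$. Each coordinate is thus a count of the kind handled by (2). The algorithm reports failure if a target is outside the table or cannot be reached.

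**Theorem 2:** For all $\eta,\beta>0$ there is a constant $A$ such that the following holds for large $L$ and $A\log L\le w\le L/4$. With probability at least $1-L^{-\beta}$, simultaneously for all $\theta_0,\theta\in\Theta_\eta$, the algorithm returns $P_\theta(X)$ with relative error at most $L^{-\beta}$ and every expected count with absolute error at most $L^{-\beta}$.

The algorithm takes $O(Lw^{n-1}MT_{\max}(T+E))$ arithmetic operations. It needs $O(w^{n-1}M)$ memory if each count has its own uni-directional scan, and $O(w^{n-1}M(T+E))$ memory if all counts share one scan.

**Proof:**

(1) *Resources.* Every level of the band, and of each box in step 3, has $O(w^{n-1})$ points. There are fewer than $L/w$ boxes, each with $O(w)$ levels. The anchors are non-decreasing and move by at most $2w$, so a buffer of $O(w)$ letters suffices.

(2) *The good event.* Put $m=\lfloor\delta w/20\rfloor$. By (6) and Assumption B, the following hold for all $0\le t\le L$, except with probability $CLe^{-cw}$:

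- $\rho_t\le m$;
- $\big|z_{t+2w}-z_t-\lfloor2w\,z_L/L\rfloor\big|\le\delta w/2$;
- every coordinate of $z_{t+w}-z_t$ is at least $\delta w$.

This event does not depend on $\theta$ or $\theta_0$.

(3) *The anchors.* We show by induction that $|p_j-z_{jw}|\le\delta w/2$. This is true for $j=0$.

If it is true for $j$, the target is within $\delta w$ of $z_{(j+2)w}$. Hence $p'\le z_{(j+3)w}\le z_L$. Every coordinate of $p'-p_j$ is at least $\delta w\ge r$, so the target can be reached.

Apply Theorem 1 with $a=jw$, $t=(j+1)w$ and $b=(j+2)w$. The point averaged in step 3 is within $4m+D$ of $z_t$, except with probability $Ce^{-cm}$. It is always within $4w$ of $z_t$. For large $w$,
$$|p_{j+1}-z_t|\le4m+D+4wCe^{-cm}+n\le\delta w/2.$$

(4) *The band.* Apply Theorem 1 with $a=0$, $b=L$ and every $t$. Except with posterior probability $CLe^{-cm}$, each point of the path at any level $t$ is within $4m+D$ of $z_t$. If $jw\le t<(j+1)w$, such a point is within $4m+D+w+\delta w/2\le2w$ of $p_j$.

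The band therefore carries all but $CLe^{-cw}$ of the posterior. Every count lies between $0$ and $L$, so conditioning on the band changes its mean by at most $CL^2e^{-cw}$. Take $A$ large. $\Box$

With $w=\lceil A\log L\rceil$, a pair-HMM needs $O(\log L)$ memory and $O(L\log L)$ time. If $A$ is unknown, any $w$ with $w/\log L\to\infty$ works for large $L$.

At a small cost in time, the memory can be reduced to that of the counts themselves. Here the sequences are read-only and may be re-read.

**Theorem 3:** Let the probabilities in $\theta\in\Theta_\eta$ be rationals of $O(\log L)$ bits. With probability at least $1-L^{-\beta}$, all expected counts can be calculated to within $L^{-\beta}$ using $O(1)$ words of $O(\log L)$ bits and $L\cdot2^{O((\log\log L)^2)}$ time.

**Proof:** Take $\theta_0=\theta$ and $w=\lceil A\log L\rceil$ with $A$ large. Keep $m$ and the good event from the proof of Theorem 2. We show that the counts can be calculated in windows of length $O(w^7)$.

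(1) *Regular times.* Choose a large constant $m_0$, and then a large constant $b_0$. Call a time $t$ *regular* if

- $G(a,b)$ holds for all intervals with $m_0<b-a\le m$ that contain $t-b_0$ or $t+b_0$, and
- both $(t-b_0,t]$ and $(t,t+b_0]$ contain at least $2m_0+r$ letters of every sequence.

This has probability at least $1/2$ and depends only on the source within $O(w)$ of $t$. By Assumption B, a given interval of length $w^4$ contains a regular time, except with probability $e^{-cw^2}$. We assume that all such intervals in $[0,L]$ do. On the good event, a regular time in $[b_0,L-b_0]$ has $\rho_{t\pm b_0}\le m_0$.

(2) *Independent paths meet.* Draw one path from the posterior. Independently, draw a second path between two anchors, starting in state 1 and with a free final state. We allow $z_L$ as an anchor. Take an interval of $w^7$ levels between the two anchors. In its middle third, choose $w^2$ regular times at least $w^4$ apart.

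For each chosen $t$, condition on the first point of each path at or beyond level $t-w^2$, on the corresponding point for $t+w^2$, and on the states there. By Theorem 1, all these points are within $4m+D$ of the corresponding $z_{t\pm w^2}$, except with probability $Cw^2e^{-cm}$. The portions between them are independent pinned paths.

Apply Theorem 1 to such a portion at the times $t\pm b_0$. With probability at least $1/2$, it visits points within $2m_0$ of both $z_{t-b_0}$ and $z_{t+b_0}$. There are $O(1)$ choices of these points and their states. Given any choice, two bridges show that the portion visits $z_t$ in state 1 with probability at least $\kappa^{2b_0+4m_0}$.

Each chosen time thus gives an independent, constant chance that the paths *meet*, that is, share a point and a state. They meet in the interval except with probability $Cw^2e^{-cm}+e^{-cw^2}$.

(3) *Local counts.* Divide the levels into stretches of length $w^7$. For each stretch, pin the second path at the anchors $w^7$ levels before and after it. Use $0$ or $z_L$ where such an anchor does not exist. A shared end of the table counts as a meeting.

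Consider the pairs of paths that meet both before and after the stretch. Exchanging their portions between the first and the last meeting is a weight-preserving involution on these pairs. It exchanges the counts of the steps ending in the stretch. By (2), the sum of the local expected counts is therefore within $L^{-\beta}/2$ of the true expected count, if $A$ is large.

(4) *Space.* Each anchor and each local expectation is a quotient of entries of a product of $w^{O(1)}$ matrices. The dimensions of these matrices and the bit lengths of their entries are $w^{O(1)}$. Iterated matrix multiplication and division lie in uniform $\mathrm{NC}^2$ [15]. They can therefore be performed in $O(\log^2w)$ bits of space [16], and hence in $2^{O(\log^2w)}$ time. Besides this workspace, we store $O(1)$ anchors and the running sums, rounded to $O(\log L)$ bits. $\Box$

### A complete training run

The parameters change during training, so we have to check that they stay in the range of Theorem 2. By *banded training from $\theta_0$* we mean Baum-Welch training with the counts of Theorem 2, where every iteration recomputes the same band from $\theta_0$.

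**Theorem 4:** Suppose that $F(\theta_0)>-h_0$, and let $\beta>0$. For $w=\lceil A\log L\rceil$ with $A$ large, the following hold with probability tending to one.

(i) In every iteration of banded training from $\theta_0$, however many there are, the counts are within $L^{-\beta}$ of the exact counts at the current parameter.

(ii) The maximum over $\Theta$ of the banded likelihood is at least $1-L^{-\beta}$ times the maximum of the full likelihood.

If $\Theta$ contains such a $\theta_0$, one can be found, with probability tending to one, by a number of scans that does not depend on $L$.

**Proof:** Put $\eta=(F(\theta_0)+h_0)/2$. Since $F_0\le-h_0$, Lemma 1 shows that, with probability tending to one,
$$P_\theta(X)\ge P_{\theta_0}(X)/2\quad\Longrightarrow\quad\theta\in\Theta_\eta. \tag{7}$$

Let $P'_\theta$ be the total weight of the paths in the band. The band is fixed, so banded training is exact expectation maximisation for $P'_\theta$. By Jensen's inequality, it never decreases $P'_\theta$. Every iterate $\theta$ therefore satisfies
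$$P_\theta(X)\ge P'_\theta\ge P'_{\theta_0}\ge P_{\theta_0}(X)/2.$$
By (7), all iterates lie in $\Theta_\eta$, and so does every maximiser of the full likelihood. Theorem 2 holds simultaneously on $\Theta_\eta$, which gives (i) and (ii).

For the last claim, a sufficiently fine finite net contains a point $\theta_1$ with $F(\theta_1)>-h_0$. Run the algorithm at every point of the net, each with its own band, and select the largest output. The selected point has full likelihood at least $P_{\theta_1}(X)/2$. By Lemma 1, its score exceeds $-h_0$ with probability tending to one. $\Box$

Finally, the hypothesis of Theorem 4 does not require the sequences to be closely related. Let the source be the model itself, with parameter $\theta^*$, run in equilibrium and writing the letters of each step in a fixed order. By Assumption A, this is a function of an irreducible aperiodic finite Markov chain, so Assumption B holds.

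**Theorem 5:** Suppose that every state reads at most one letter from each sequence. Suppose also that, under $\theta^*$, all states that emit into sequence $i$ do so with the same marginal distribution $\pi_i$. Join $i$ and $j$ by an edge if they receive letters together and the long-run distribution of these aligned pairs differs from $\pi_i\otimes\pi_j$. If the resulting graph is connected, then
$$F(\theta^*)\ge-h>-h_0.$$

**Proof:**

(1) The probability of $X_{0,L}$ is at most a sum of $O(1)$ weights $Z$, obtained by removing an incomplete step at each end. Extend the data by $\sqrt L$ time steps on both sides, and bridge the extensions. With probability tending to one, the log-likelihood of the extended data is at least the log-probability of $X_{0,L}$ minus $O(\sqrt L)$. Taking expectations gives $F(\theta^*)\ge-h$.

(2) Cut a long sample into pieces of length $L$. Recording their string lengths and the hidden states at the cuts costs $O(\log L)$ entropy per piece. Given these states, the pieces are independent. Hence $\mathrm{Ent}(X^S_{0,L})\le Lh_S+O(\log L)$ for every $S$.

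If $h_S+h_{S^c}=h$ for some non-trivial $S$, the mutual information between $X^S_{0,L}$ and $X^{S^c}_{0,L}$ is therefore $O(\log L)$. We show that this is impossible.

(3) Take an edge with $i\in S$ and $j\notin S$, and call the two strings $x$ and $y$. Some aligned letter pair occurs more often than under $\pi_i\otimes\pi_j$. Let $\alpha$ and $\alpha'$ be the centred indicators of its two letters, and put
$$U=\sum_{|a/v_i-b/v_j|\le L^{2/3}}\alpha(x_a)\,\alpha'(y_b).$$
With probability tending to one, this sum includes all aligned pairs. Its mean given the state path is then $(\mu+o(1))L$ in probability, for some $\mu>0$.

Given the state path, the term $(a,b)$ is uncorrelated with all other terms, except possibly the one formed by the alignment partners of $b$ and $a$. The conditional variance is thus $O(L^{5/3})$, and $\Pr(U\ge\mu L/2)\to1$.

(4) Now draw $x$ and $y$ independently from their marginal laws. Given the lengths, all letters are independent. By Hoeffding's inequality, all inner sums over $b$ have absolute value at most $L^{2/5}$, except with probability $2Le^{-cL^{2/15}}$. Given such a $y$, a second application bounds the probability of $U\ge\mu L/2$ by $e^{-cL^{1/5}}$.

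The data-processing inequality, applied to this event, shows that the mutual information between $x$ and $y$ is at least $cL^{2/15}$ for large $L$. This contradicts (2). $\Box$

Theorem 5 covers the affine-gap pair-HMM with equilibrium emissions, for all gap probabilities strictly inside their range and any non-zero dependence between matched letters. It also covers the long-sequence form of the TKF91 pair-HMM [11] at every positive finite evolutionary distance.

## Discussion and Conclusions

For a fixed model, the requirements of one iteration are as follows.

| Algorithm | Memory (words) | Time | Guarantee |
|---|---|---|---|
| Checkpointing [3] | $O(L^{n-1}\log L)$ | $O(L^n\log L)$ | exact, all inputs |
| Miklós and Meyer [4] | $O(L^{n-1})$ | $O(L^n)$ | exact, all inputs |
| Theorem 2 | $O(\log^{n-1}L)$ | $O(L\log^{n-1}L)$ | error $L^{-\beta}$, related inputs |
| Theorem 3 | $O(1)$ | $L^{1+o(1)}$ | error $L^{-\beta}$, related inputs |

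Theorem 2 keeps the uni-directional scan of [4], and needs no seeds, guide alignment or index. Theorem 3 extends to every $n$ the length-independent memory that [4] obtained for $n=1$. Theorems 4 and 5 show that the guarantee of Theorem 2 lasts for a whole training run and applies to arbitrarily diverged sequences.

These are asymptotic statements about random sequences that are related along their whole length. The constant $A$ depends on the model and the source, and may be large when the gap $F-F_0$ is small. We have not measured it on biological data. Models with forbidden emissions are covered only once these are given small positive probabilities.

For pair-HMMs, the only parameters left out are those at which the score per letter cannot tell related from unrelated sequences. For $n\ge3$ we have proved the sufficient condition $F>-h_0$, and do not claim that it is necessary. Whether near-linear training is possible for a pair-HMM with $F=F_0$ remains open.
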